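# Sharp Rates for the Optimal Transport Approximation of 2-Dimensional Measures by Curves of Bounded Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a long plane curve that cannot turn sharply approaches a measure in the $W_1$ transportation distance. The measures reachable by curves of bounded curvature form a convex set. Each compactly supported one lies within $O(T^{-3/5})$ of a single curve of length $T$, and this order is optimal in the worst case. Consequently, the nonconvex problem of approximating an arbitrary measure by such a curve has a convex relaxation whose worst-case gap has exact order $T^{-3/5}$. If the speed may drop by a fixed fraction, however small, the optimal rate for the same targets becomes $T^{-5/6}$. If the curve may stop, every measure is reachable and the optimal rate is $T^{-2/3}$. None of these bounds loses a logarithm.

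## 1 Introduction

This paper asks how well the time spent by a moving point can reproduce a probability measure $\mu$ on the plane, when speed and acceleration are bounded. The question arises in line drawing, engraving, path planning and magnetic resonance imaging.

Choose units in which both bounds equal $1$. For $v\in[0,1]$, let $\Gamma_v$ be the set of $C^{1,1}$ plane curves with
$$v\le|\dot\gamma|\le1,\qquad|\ddot\gamma|\le1 .$$
The occupation measure $[\gamma]$ is the image under $\gamma$ of the Lebesgue measure on its time interval. The best approximation error at duration $T$ is
$$E_T^v(\mu)=\inf_{\nu\in\mathcal M_T^v}W_1(\nu,\mu),\qquad \mathcal M_T^v=\Big\{\tfrac1T[\gamma]:\ \gamma\in\Gamma_v\text{ defined on }[0,T]\Big\}.\tag{1}$$

De Gournay, Kahn, Lebrat and Weiss [1] designed a descent algorithm for two versions of this problem, using the distance $W_2$. Their *kinematic* constraints correspond to $v=0$. Their *geometric* constraints, fixed length and bounded curvature, correspond to $v=1$. The second set is nonconvex, and [1] does not determine which measures it can approach or how accurately.

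### 1.1 Contributions

- We prove that the worst-case error under geometric constraints has order $T^{-3/5}$, over all reachable measures in a given disc (Theorem 1).
- We deduce a convex relaxation of (1) for arbitrary targets, and the exact order of its gap (Corollary 1).
- We prove that any fixed tolerance on the speed changes the rate to $T^{-5/6}$ (Theorem 2).
- We obtain the exact worst-case rate $T^{-2/3}$ under kinematic constraints (Proposition 1).

### 1.2 Related works

#### 1.2.1 Approximation by curves

Chauffert, Ciuciu, Kahn and Weiss [2] introduced the projection of measures on curves with bounded derivatives. In the planar kinematic case their construction gives the rate $T^{-2/5}$. It stops at the points of a grid, so it does not apply when $v>0$. Discretization errors are studied in [3].

Curves subject only to a length or speed bound are treated in [4, 5]. Higher derivatives are penalized in [6, 7], but there the mass carried by the curve is free. The rate $T^{-2/3}$ is the counterpart for measures of the worst-case tour time of a double integrator [8]. We are not aware of an earlier sharp rate in (1) for $v>0$.

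#### 1.2.2 Occupation measures of control systems

Curves in $\Gamma_1$ are trajectories of the Dubins vehicle [9]. That long-time occupation measures of a controllable system fill a convex set described by linear equations is classical, see Gaitsgory [10]. What is new here is the speed of convergence in a transportation distance.

#### 1.2.3 Rounding and entropy

Section 3 uses the iterated rounding of Beck and Fiala [11], with a variance control in the spirit of Bansal [12]. Section 4 draws on three ideas: moment-preserving replacements from the approximation of zonoids [13], the deformation of currents onto grids [14], and the almost orthogonality of curvelets [15]. The lower bounds use Maurey's sampling argument in the multiscale form of Ball and Pajor [16], and Talagrand's concentration inequality [17].

### 1.3 Paper outline

Section 2 states the results. Sections 3 and 4 construct the curves of Theorems 1 and 2. Section 5 proves the matching lower bounds. Section 6 treats the convex relaxation and the kinematic model.

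## 2 The approximation framework

### 2.1 Drawable measures

Let $B_R$ be the closed disc of radius $R$ centered at the origin. We fix $R\ge5$.

**Definition 1.** A probability measure belongs to $\mathcal D_R$ if it is the law of $\gamma(0)$ for a random curve $\gamma:\mathbb R\to B_R$ in $\Gamma_1$ whose law is invariant under time shifts. Such a measure is called *drawable*.

The set $\mathcal D_R$ is convex. It is weakly compact, because these curves form a compact set for local $C^1$ convergence. It contains the normalized occupation measure of each closed curve of $\Gamma_1$ in $B_R$, where "closed" always means that the velocity closes up too. It also contains $\lambda*\sigma$, where $\sigma$ is the uniform probability on the unit circle and $\lambda$ is any probability on $B_{R-1}$.

### 2.2 Main results

Below, $c$ and $C$ are positive constants depending only on $R$, and on $v$ or $p$ when these appear. The duration $T$ is large in terms of the same parameters.

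**Theorem 1 (Constant speed).**
$$cT^{-3/5}\le\sup_{\mu\in\mathcal D_R}E_T^1(\mu)\le CT^{-3/5}.$$

**Theorem 2 (Speed tolerance).** For every $0<v<1$,
$$cT^{-5/6}\le\sup_{\mu\in\mathcal D_R}E_T^v(\mu)\le CT^{-5/6}.$$

**Corollary 1 (Convex relaxation).** Let $p\ge1$. There is $R'\ge R$, depending only on $R$ and $p$, such that every probability $\mu$ on $B_R$ satisfies
$$-\frac CT\le\inf_{\nu\in\mathcal M_T^1}W_p^p(\nu,\mu)-\min_{\nu\in\mathcal D_{R'}}W_p^p(\nu,\mu)\le CT^{-3/5}.$$
For $p=1$ the order of the upper bound is optimal. Moreover, $E^1_T(\mu)\to0$ if and only if $\mu$ is drawable.

The second minimization is convex. The case $p=2$ is the objective of [1].

**Proposition 1 (Stops allowed).** The supremum of $E_T^0(\mu)$ over all probabilities $\mu$ on $B_R$ lies between $cT^{-2/3}$ and $CT^{-2/3}$.

**Remark 1.** The approximating curves may leave $B_R$, although those we construct stay in a fixed larger disc. The targets in the lower bounds depend on $T$. These lower bounds also hold for $W_2\ge W_1$, but we claim sharpness only for $W_1$. We do not know whether a margin on the curvature alone, at exactly constant speed, already gives $T^{-5/6}$.

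### 2.3 Basic tools

For a signed measure $\nu$, set
$$\|\nu\|=\sup\Big\{\int\phi\,d\nu:\ |\phi|\le1,\ \mathrm{Lip}(\phi)\le1\Big\}.$$
For probabilities we have $\|\mu-\nu\|\le W_1(\mu,\nu)$, and the two are comparable on any fixed disc.

We embed a disc containing all our constructions in a much larger flat torus $\mathbb T$, and put $H=H^{-1}(\mathbb T)$. Cutting off test functions gives $\|\nu\|\le C\|\nu\|_H$ for measures on that disc. The one-dimensional inequality $\|f\|_\infty^2\le C\|f\|_{L^2}\|f\|_{H^1}$, applied on vertical lines, gives for every graph in the disc
$$\int|\psi(x,y(x))|^2dx\le C\|\psi\|_{L^2}\|\psi\|_{H^1}.\tag{2}$$

Any two position–direction pairs in $B_R\times\mathbb S^1$ are joined by a *connector*: a left turn, a straight segment and another left turn. It belongs to $\Gamma_1$, stays in $B_{R+2}$ and has length at most $2R+2+4\pi$.

## 3 Rounding at constant speed

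This section proves the upper bound of Theorem 1. Let $\gamma$ be a stationary random curve representing $\mu\in\mathcal D_R$. We cut it into pieces, select about $N$ of them, and glue these together. Selection costs $TN^{-3/4}$ and gluing costs $\sqrt N$. We therefore take $N=4^J$ with $4^J\le T^{4/5}<4^{J+1}$, and put $\ell=T/N$.

### 3.1 Cutting step

**Lemma 1.** There is $\tau=\tau(R)$ with the following property. For every curve of $\Gamma_1$ of length $\tau$ in $B_R$, the convex hull of its velocities contains $B_{1/\tau}$.

*Proof.* Fix a unit vector $e$. The function $f=e\cdot\dot\gamma$ is $1$-Lipschitz. On each time interval of length $3R$ we have $|f|>1/2$ somewhere. Otherwise $e^\perp\cdot\dot\gamma$ would keep its sign and have modulus at least $\sqrt3/2$, and the curve would leave $B_R$. Hence $\int|f|\ge1/8$ on each such interval.

Take $\tau=3Rn$ with $n=\lceil16(R+1)\rceil$. Since $|\int_0^\tau f|\le2R$, we get $\int_0^\tau f_+\ge n/16-R\ge1$. Thus $\max f\ge1/\tau$ for every $e$. ∎

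Let $s(t)$ be the first time, not before $t$, at which $\dot\gamma$ is horizontal. Lemma 1 gives $s(t)\le t+\tau$. The random *piece* $g=\gamma|_{[s(0),s(\ell)]}$ has length between $\tau$ and $2\ell$, since $\ell\ge2\tau$ for large $T$. We have
$$[g]=[\gamma|_{[0,\ell]}]+[\gamma|_{[\ell,s(\ell)]}]-[\gamma|_{[0,s(0)]}].\tag{3}$$
By stationarity $\mathbb E[g]=\ell\mu$, and the initial and terminal position–direction pairs of $g$ have the same law. These pairs lie in the two-dimensional set $S=B_R\times\{\pm e_1\}$, which we give the distance $|x-x'|+|e-e'|$.

### 3.2 Selection step

**Lemma 2.** Let $h_1,\dots,h_n$ be vectors of norm at most $\rho>0$ in a Hilbert space. Let $w^0\in[0,1]^n$, and let $A:\mathbb R^n\to\mathbb R^m$ be linear. There is $w\in[0,1]^n$, with at most $2m$ coordinates in $(0,1)$, such that $Aw=Aw^0$ and
$$\Big\|\sum_i(w_i-w_i^0)h_i\Big\|^2\le2\rho^2|w-w^0|^2 .$$

*Proof.* Put $q(z)=2\rho^2|z|^2-\|\sum z_ih_i\|^2$. Let $w$ maximize $q(w-w^0)$ over $\{w\in[0,1]^n:Aw=Aw^0\}$. The maximum is nonnegative, which gives the estimate.

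Suppose that $w$ has $n'>2m$ fractional coordinates. The vectors of $\ker A$ supported on them form a space of dimension greater than $n'/2$. The trace of $q$ on this space exceeds $2\rho^2n'/2-n'\rho^2=0$. So $q$ is strictly convex along a direction in which $w$ can move both ways. This contradicts maximality. ∎

Let $\mathcal Q_j$ be the partition of $S$ by dyadic squares of side $2^{-j}$ and by direction. For pieces $g_i$ with weights $w_i$, let $\Delta_Q(w)$ be the weight ending in $Q$ minus the weight starting in $Q$. Put $D_j(w)=\sum_{Q\in\mathcal Q_j}|\Delta_Q(w)|$.

**Proposition 2.** There are at most $N$ pieces $g_i$ which, taken with unit weights, satisfy
$$\Big\|\sum_i[g_i]-T\mu\Big\|\le C\ell N^{1/4},\qquad D_j\le C4^j\quad(0\le j\le J).$$

*Proof.* Each piece is a union of $O(\ell)$ graphs of slope at most $2$ over the coordinate axes. By (2), $\|[g]\|_H\le C\ell$, and the part of $[g]$ at frequencies above $2^j$ has $H$-norm at most $C\ell2^{-j/2}$.

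Take $n$ independent copies of $g$, with weights $w^{J+1}_i=N/n$. By the law of large numbers, for large $n$ we can fix an outcome with
$$\Big\|\sum_iw_i^{J+1}[g_i]-T\mu\Big\|_H\le1,\qquad D_J(w^{J+1})\le1 .$$

For $j=J,\dots,0$, obtain $w^j$ by applying Lemma 2 to the fractional coordinates of $w^{j+1}$. The vector $h_i$ is the part of $[g_i]$ above frequency $2^j$. The preserved linear quantities are:

- the total weight;
- the Fourier coefficients of $\sum w_i[g_i]$ at frequencies at most $2^j$;
- the numbers $\Delta_Q(w)$ for $Q\in\mathcal Q_j$.

There are $O(4^j)$ of them, so $w^j$ has $O(4^j)$ fractional coordinates.

We have $|w^j-w^{j+1}|^2\le C4^j$. For $j=J$ this holds because both vectors lie in $[0,1]^n$ and have sum $N$. For $j<J$ it holds because only $O(4^j)$ coordinates move. Stage $j$ therefore changes $\sum w_i[g_i]$ by at most $C\ell2^{j/2}$ in $H$, and these errors sum to $C\ell N^{1/4}$. Finally, set the $O(1)$ remaining fractional weights to zero. This costs $O(\ell)$.

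The partitions are nested, so $D_j(w^j)\le1$. Only $O(4^j)$ weights change after stage $j$, which proves the bound on $D_j$. ∎

### 3.3 Gluing step

Match ends of pieces with starts, first inside the cells of $\mathcal Q_J$, then inside those of $\mathcal Q_{J-1}$, and so on. Match what remains arbitrarily. The total distance between matched pairs is at most
$$C\Big(N2^{-J}+\sum_{j<J}2^{-j}D_{j+1}+D_0\Big)\le C\sqrt N .$$

This matching is a permutation $\pi$ of the pieces. Choose one index in each of its cycles. Order these indices as $i_1,\dots,i_q$ so that the closed tour through their ends has length at most $C\sqrt N$; scanning a grid of mesh $N^{-1/2}$ gives such an order. Replace $\pi(i_k)$ by $\pi(i_{k+1})$, cyclically. The new permutation has a single cycle. By the triangle inequality its cost is still $O(\sqrt N)$.

Now consider one junction. If the two directions differ, the distance is at least $2$, and we insert a connector.

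If they agree, let $z$ be the vector from the end to the next start. Lemma 1 gives
$$z=\sum_{k=1}^3t_k\,\dot g(s_k),\qquad t_k\ge0,\qquad\sum_kt_k=\tau|z|,$$
with times $s_k$ among the last $\tau$ units of the incoming piece $g$. At each $s_k$, insert a tangent segment of length $t_k$ and translate what follows. The piece remains in $\Gamma_1$, keeps its start, and now ends at the required point. We have added mass $\tau|z|$ and moved mass at most $\tau$ by at most $\tau|z|$.

In both cases the cost in $\|\cdot\|$ is at most $C$ times the distance at the junction. We obtain a closed curve $\tilde\gamma\in\Gamma_1$ in a fixed disc, with
$$\|[\tilde\gamma]-T\mu\|\le C(\ell N^{1/4}+\sqrt N)\le CT^{2/5}.$$
Its length is $T+O(T^{2/5})$. Following it for time exactly $T$ proves the upper bound of Theorem 1. ∎

## 4 Rounding with a speed tolerance

This section proves the upper bound of Theorem 2. A tolerance allows two nearby strands to be reconnected within a short length $r$. Each such operation has an error of order $r^3$. The main point is that errors in different directions are almost orthogonal.

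### 4.1 Corridors and flows

Fix a small absolute constant $\ell_0$ and a finite $\ell_0^2$-net of $B_R\times\mathbb S^1$. Its elements $a=(c_a,e_a)$ are called *gates*. Put
$$\Xi_a(x,y)=c_a+\ell_0(xe_a+ye_a^\perp).$$
For the stationary curve $\gamma$, let $a(t)$ be the gate nearest to $(\gamma(t),\dot\gamma(t))$, with ties broken in a fixed order. A *corridor* is a pair $(a,a')$ taken by $(a(0),a(\ell_0))$ with positive probability. Its chart is
$$\Xi(x,y)=(1-\chi(x))\,\Xi_a(x,y)+\chi(x)\,\Xi_{a'}(x-1,y),$$
where $\chi$ is smooth, equals $0$ for $x\le1/3$ and equals $1$ for $x\ge2/3$. On $[-1,2]\times[-2,2]$, the map $\Xi_a^{-1}\circ\Xi$ is $O(\ell_0)$-close to the identity in $C^1$, so $\Xi$ is a diffeomorphism. All charts meeting at a gate agree near it, up to the shift in $x$.

A *path* over an interval $I\subset[0,1]$ of a corridor is a pair $(y,w)$, with $y\in C^{1,1}(I)$ and $w>0$ Lipschitz. It represents the curve $\Xi(x,y(x))$ run with $dt=w\,dx$. Its *state* is $(y,y',w)$. Its speed is $\Lambda/w$, where $\Lambda(x,y,y')=|\partial_x\Xi+y'\partial_y\Xi|$. Its acceleration is
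$$\frac{y''}{w^2}\,\partial_y\Xi-\frac{w'}{w^3}\,(\partial_x\Xi+y'\partial_y\Xi)+f(x,y,y',w),\tag{4}$$
with $f$ smooth. This is an invertible affine function of $(y'',w')$. Paths with equal states at a common end concatenate to a $C^{1,1}$ curve, also across a gate.

For dyadic $r$, divide every corridor into intervals of length $r$. The *nodes* are the interior division points and the gates. A *flow* at scale $r$ assigns a finite positive measure on paths to each interval. At each node, the incoming and outgoing states must define the same measure. The occupation measure of a flow is the integral of those of its paths.

Let $s(t)$ now be the unique time within $\ell_0/4$ of $t$ at which $\gamma$ crosses the line $\Xi_{a(t)}(0,\cdot)$. The curve $\gamma|_{[s(0),s(\ell_0)]}$ is a path through a whole corridor. Its states lie in the convex set
$$\mathcal K=\{|y|\le\tfrac12,\ |y'|\le\tfrac12,\ \tfrac34\ell_0\le w\le\tfrac54\ell_0\}.$$
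Multiply its law by $T/\ell_0$ and restrict the paths to the intervals. By stationarity and (3), read with oriented intervals, this is a flow with occupation measure $T\mu$. Its paths have $w=\Lambda$ and acceleration at most $1$.

### 4.2 Summing local errors

Fix a chart, a constant $A$ and a dyadic $r\le1$. A *box* $B$ consists of a dyadic interval $I=[x_I,x_I+r]\subset[0,1]$ and a line
$$\lambda_B(x)=b+q(x-x_I),\qquad b\in r^2\mathbb Z,\quad q\in r\mathbb Z,\quad|b|,|q|\le A .$$
There are $O(r^{-4})$ boxes. Each is given a number $w_B\in[0,A]$.

**Definition 2.** A *molecule* of weight $m$ in $B$ is the occupation measure of a signed measure $\pi$ on paths over $I$, of total variation at most $m$, with these properties.

1. Its paths satisfy $|y-\lambda_B|\le Ar^2$, $|y'-q|\le Ar$ and $|w-w_B|\le Ar$.
2. We have $\int d\pi=0$, and $\int y(x)\,d\pi=0$ for all $x\in I$.
3. We have $|\int w(x)\,d\pi|\le Amr^2$ for all $x\in I$, and $\int_I\int w\,d\pi\,dx=0$.

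Molecules in the same box add up to a molecule, and their weights add.

**Lemma 3.** Let $u_B$ be a molecule of weight $m_B$ in each box $B$. Then $\|u_B\|\le Cm_Br^3$ and
$$\Big\|\sum_Bu_B\Big\|\le Cr^{3/2}\Big(\sum_Bm_B^2\Big)^{1/2}.$$

*Proof.* Write a test function $\phi$ in the chart, and extend it to a bounded Lipschitz function on the plane. The function $\phi(x,\lambda_B(x))$ varies by $O(r)$ on $I$. So property 3 gives
$$\int_I\int w\,\phi(x,\lambda_B)\,d\pi\,dx=O(m_Br^4).$$
Since $\phi(x,y)-\phi(x,\lambda_B)=O(r^2)$, the first claim follows. Replacing $w$ by $w_B$ in front of this difference, and using $\int d\pi=0$, gives
$$\int\phi\,du_B=w_B\int_I\int\phi(x,y(x))\,d\pi\,dx+O(m_Br^4).$$
By Cauchy–Schwarz the remainders sum to at most $Cr^2(\sum m_B^2)^{1/2}$.

For $x\in I$, define
$$G_B(x,s)=w_B\int(s-y(x))_+\,d\pi .$$
By property 2 it vanishes for $|s-\lambda_B(x)|>Ar^2$. The main term above equals $-\int_{I\times\mathbb R}\partial_sG_B\,\partial_s\phi$. Property 1 gives
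$$|G_B|\le Cm_Br^2,\qquad|\partial_sG_B|\le Cm_B,\qquad|(\partial_x+q\partial_s)G_B|\le Cm_Br .$$
Extend $G_B$ outside $I\times\mathbb R$ so that it is constant along lines of slope $q$, and cut it off over a length $r$. The three bounds persist, and the support has area $O(r^3)$.

Fix $I$, and let $G_q$ be the sum of the $G_B$ over $I$ with slope $q$. For fixed $q$ their supports have bounded overlap. Hence
$$\sum_q\Big(\|\partial_sG_q\|_{L^2}^2+r^{-2}\|(\partial_x+q\partial_s)G_q\|_{L^2}^2\Big)\le Cr^3\sum_{B\text{ over }I}m_B^2 .$$
For every frequency with $\xi_2\ne0$,
$$\sum_{q\in r\mathbb Z}\frac{\xi_2^2}{\xi_2^2+r^{-2}(\xi_1+q\xi_2)^2}\le\sup_{t\in\mathbb R}\sum_{n\in\mathbb Z}\frac1{1+(t+n)^2}\le C .$$
Plancherel's formula and Cauchy–Schwarz therefore give
$$\Big\|\sum_q\partial_sG_q\Big\|_{L^2}^2\le Cr^3\sum_{B\text{ over }I}m_B^2 .$$
Restrict this to $I\times\mathbb R$, sum over the disjoint intervals $I$, and pair with $\partial_s\phi$ on a bounded set. ∎

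### 4.3 A multi-resolution rounding

We write the measure on each interval as a finite sum of *unit paths*, each of weight $1$, plus a positive *fractional part*. Initially everything is fractional.

At a node, pair incoming and outgoing unit paths with equal states as far as possible. All other ends, including all fractional ones, are called *free*. Let $\beta^-$ and $\beta^+$ be the state measures of the incoming and outgoing fractional parts. By the balance condition, the free ends on both sides have the same state measure
$$\beta^-\vee\beta^+\le\beta^-+\beta^+.\tag{5}$$
The *load* is the supremum, over nodes, of the mass given by $\beta^-+\beta^+$ to a rectangle of size $r^2\times r$ in the $(y,y')$ plane.

Let $\epsilon_*$ and $r_*$ be small constants, with $r_*$ dyadic, and put
$$\epsilon_r=\epsilon_*\big(1+|\log_2(rT^{1/3})|\big)^{-2}.$$
A *cell* is a rectangle of the grid of size $\epsilon_rr^2\times\epsilon_rr$ in the $(y,y')$ plane. Fix a smooth function $\theta$, supported in $(-\frac12,\frac12)$ and equal to $1$ near $0$.

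**Algorithm 1.** Start from a dyadic $r\le T^{-2}$ and repeat the following steps. Stop after the merging step at scale $r_*$.

1. **Pinching.** At each node $x_0$, move all free states lying over the same cell to their barycenter. At a gate, replace the $w$ coordinate of this barycenter by the corresponding value of $\Lambda$. A state is moved by $(\Delta y,\Delta y',\Delta w)$ by adding to its path
$$\theta\Big(\frac{x-x_0}r\Big)\big(\Delta y+(x-x_0)\Delta y',\ \Delta w\big).$$
2. **Merging.** On each interval, group the fractional paths by their initial and terminal states. Replace a group of total weight $m$ by its mean path. Take $\lfloor m\rfloor$ unit copies of this path, and leave the weight $m-\lfloor m\rfloor$ in the fractional part.
3. **Coarsening.** At the midpoint of each interval of length $2r$, recompute the pairing. Concatenate paired paths into unit paths. Concatenate free paths with equal states proportionally, and declare the result fractional. Then double $r$.

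Every step preserves the balance condition and the weight crossing each corridor.

**Constraints.** As long as the states stay near $\mathcal K$ and the accelerations are at most $2$, formula (4) bounds $y''$ and $w'$. The constants in the next two paragraphs are then independent of $\epsilon_*$ and $r_*$.

By Taylor's formula, pinching increases the maximum of $|w-\Lambda|$ over nodes by at most $Cr^2$. The other steps do not change the states at the surviving nodes. Summing over scales, $|w-\Lambda|\le Cr^2$ at the nodes of scale $r$, and $w=\Lambda$ at gates. It follows that $|\Delta w|\le C(\epsilon_rr+r^2)$.

Thus pinching changes states by $O(r)$ and changes $(y'',w')$ by $O(\epsilon_r+r)$. The states within a merged group differ by $O(r)$. Since (4) is affine in $(y'',w')$, merging raises the bound on the acceleration by $O(r)$. Summing over scales, the states stay within $Cr_*$ of $\mathcal K$, and the accelerations are at most $1+C(\epsilon_*+r_*)$. Since $w-\Lambda$ is Lipschitz along paths, the speeds are $1+O(r_*)$. For small $\epsilon_*$ and $r_*$, this closes the induction.

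**Load.** Consider paths with one end in a given $r^2\times r$ rectangle. Their other end lies in a rectangle of size $Cr^2\times Cr$. After pinching, the fractional ones therefore form $O(\epsilon_r^{-4})$ groups, and each group leaves a fractional weight below $1$. By (5), coarsening multiplies this bound by a constant. So the load on entering scale $r$ is at most $M_r=C\epsilon_{r/2}^{-4}$. At the first scale we take $M_r=CT$.

**Error.** Pinch all terminal ends first, and then all initial ends. For one cell and one side of a node, the change of occupation measure is a molecule, with $w_B=\Lambda(x_I,b,q)$. Indeed, the displacements have mean zero, so the integrals of $1$, $y(x)$ and $w(x)$ are preserved. At a gate we use that the adjacent charts agree. There, resetting $w$ adds an error $O(r^3)$ per unit of free weight. Merging one group also produces a molecule. Coarsening does not change the occupation measure.

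The total weights in the boxes satisfy $m_B\le CM_r$ and $\sum_Bm_B\le CT/r$. Hence
$$\sum_Bm_B^2\le CM_r^2\min(T/r,\ r^{-4}).$$
By Lemma 3, the error at scale $r$ is at most
$$CM_r\min(\sqrt T\,r,\ r^{-1/2}).\tag{6}$$
The additional errors at gates total at most $C\min(Tr^3,M_r)$, which is also bounded by (6).

At the first scale, (6) is $O(1)$. At a later scale $r=2^jT^{-1/3}$, it is at most
$$CT^{1/6}(1+|j|)^8\min(2^j,2^{-j/2}).$$
The total error is therefore $O(T^{1/6})$.

### 4.4 Obtaining a single curve

The final fractional part has total weight $O(\log^8T)$. Discard it and concatenate the paired unit paths. By (5) we obtain $O(\log^8T)$ open curves, together with closed curves. Each closed curve crosses a whole corridor, so there are $O(T)$ of them.

We join the closed curves in five rounds. In round $i$, take a dyadic $\rho$ with $\rho^3\asymp T^{-1+i/6}$. Choose on each closed curve one passage through a gate. Pinch these passages at scale $\rho$, using cells of size $\epsilon_*\rho^2\times\epsilon_*\rho$. Curves whose passages lay in the same cell now share a state, and we concatenate them.

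Round $i$ leaves $O(\rho^{-3})=O(T^{1-i/6})$ closed curves. By the first claim of Lemma 3, it costs
$$O(T^{1-(i-1)/6}\rho^3)=O(T^{1/6}).$$
It changes speeds and accelerations by $O(\epsilon_*+\rho)$.

After five rounds, $O(T^{1/6})$ curves remain. Trim each open curve to its first and last gate, discarding it if it meets none. This costs $O(1)$ per curve. The speed at gates is exactly $1$, so connectors join everything into one closed curve, at a total cost $O(T^{1/6})$. Follow this curve for time $T$. Its occupation measure is within $CT^{1/6}$ of $T\mu$.

Given $\delta>0$, choose $\epsilon_*$ and $r_*$ so that its speed lies in $[1-\delta,1+\delta]$ and its acceleration is at most $1+\delta$. Slow it down by the factor $1+\delta$. This preserves the normalized occupation measure. The new curve has duration $(1+\delta)T$, and it lies in $\Gamma_v$ once $(1-\delta)/(1+\delta)\ge v$. This proves the upper bound of Theorem 2. ∎

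## 5 Lower bounds

Both lower bounds compare a large family of targets with the number of essentially different approximants.

### 5.1 Two counting lemmas

Let $\omega_1,\dots,\omega_K$ be independent random signs. For signed measures $u_i$, put $U(a)=\sum_ia_iu_i$.

**Lemma 4.** For each $A\ge1$ there is $\delta>0$ with the following property. Suppose that $K\ge1/\delta$, $\eta>0$, and
$$\|U(a)\|\le A\eta|a|/\sqrt K\quad\text{for all }a\in\mathbb R^K,\qquad\mathbb E\|U(\omega)\|\ge\eta .$$
Then, given at most $e^{\delta K}$ affine spaces of measures of dimension at most $\delta K$, some $U(\omega)$ is at distance at least $\eta/4$ from all of them.

*Proof.* For a fixed measure $z$, the function $a\mapsto\|U(a)-z\|$ is convex and $A\eta/\sqrt K$-Lipschitz. By symmetry of the signs, its mean is at least $\eta$. Talagrand's inequality [17] states that a convex $L$-Lipschitz function of independent signs deviates from its mean by $t$ with probability at most $Ce^{-ct^2/L^2}$. Hence
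$$\mathbb P(\|U(\omega)-z\|\le\eta/2)\le Ce^{-cK/A^2}.$$
We always have $\|U(\omega)\|\le A\eta$. In each affine space, the elements of norm at most $2A\eta$ have an $\eta/4$-net of size at most $(33A)^{\delta K}$. A union bound over these nets concludes. ∎

To check the hypothesis on the mean, fix a smooth radial probability density $\zeta$ supported in $B_1$, and put $\zeta_\varepsilon=\varepsilon^{-2}\zeta(\cdot/\varepsilon)$ for $\varepsilon\le1$. Testing against $\mathrm{sign}(\nu*\zeta_\varepsilon)*\zeta_\varepsilon$ gives $\|\nu\|\ge c\varepsilon\|\nu*\zeta_\varepsilon\|_{L^1}$. If at most $n$ of the functions $u_i*\zeta_\varepsilon$ are nonzero at any point, Khintchine's inequality and Cauchy–Schwarz give
$$\mathbb E\|U(\omega)\|\ge\frac{c\varepsilon}{\sqrt n}\sum_i\|u_i*\zeta_\varepsilon\|_{L^1}.\tag{7}$$

**Lemma 5.** Let $k,b\ge1$. For $j\ge0$, let $\mathcal A_j\subset H$ have at most $kb^{j+1}$ elements, each of norm at most $\rho2^{-j/2}$. Then all sums $\sum_jh_j$ with $h_j\in\mathrm{conv}\,\mathcal A_j$ lie within $C\rho/\sqrt k$ of a set of at most $e^{Ck}$ points. Here $C$ depends only on $b$.

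*Proof.* The terms with $j>\log_2k$ contribute at most $C\rho/\sqrt k$. For the others, put $n_j=\lceil k2^{-j/2}\rceil$. Independent sampling shows that some average of $n_j$ elements of $\mathcal A_j$ is within $\rho2^{-j/2}/\sqrt{n_j}\le\rho2^{-j/4}/\sqrt k$ of $h_j$. The number of such averages is at most
$$\big(e(1+|\mathcal A_j|/n_j)\big)^{n_j}\le\exp\big(C(j+1)k2^{-j/2}\big).$$
Both the errors and the exponents are summable in $j$. ∎

### 5.2 Constant speed

The hard targets are mixtures of unit circles. A curve close to such a mixture must follow unit circles whose centers move very little.

**Lemma 6 (Rigidity).** There is an absolute $a\in(0,1/2)$ with the following property. Let $\lambda$ be a probability on $B_a$, and let $\nu\in\mathcal M_T^1$ satisfy $\|\nu-\lambda*\sigma\|\le\kappa$. Put $V=C(\kappa T+1)$. Then
$$\|(m-\lambda)*\sigma\|\le V/T$$
for some positive measure $m$ of mass at most $1$, carried by at most $V$ curves in $B_1$ of total length at most $V$.

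*Proof.* Write $\nu=[\gamma]/T$. Divide $[0,T]$ into periods of length $2\pi$ and a remainder. A period is *good* if $\big||\gamma|-1\big|\le2a$ throughout. The other periods and the remainder are *bad*.

The test function $\min\big(1,(\big||x|-1\big|-a)_+\big)$ vanishes on the support of $\lambda*\sigma$. Its integral over a full bad period is at least $a^2/2$. So there are $O(\kappa T+1)$ bad periods, and $O(\kappa T+1)$ maximal runs of good ones.

On a good period, $|\gamma|^2/2$ has oscillation at most $4a$ and second derivative bounded by $3$. Hence $|\gamma\cdot\dot\gamma|\le C\sqrt a$, and $\dot\gamma=\pm\gamma^\perp+O(\sqrt a)$. The sign is constant on each run. By reflection it is enough to treat the sign $+$.

Put $e(\alpha)=(\cos\alpha,\sin\alpha)$. Write $\dot\gamma=e(\alpha)^\perp$ and $z=\gamma-e(\alpha)$. Then
$$|z|\le C\sqrt a,\qquad|\dot\alpha|\le1,\qquad\dot z=(1-\dot\alpha)\,e(\alpha)^\perp .$$

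Let $j_0$ be the first positive zero of the Bessel function $J_0$, and put $\phi(x)=-J_0(j_0|x|)$. This function is smooth, bounded and Lipschitz. The mean value formula for the Helmholtz equation gives $\phi*\sigma=J_0(j_0)\phi=0$. On the unit circle, $\phi=0$ and $\nabla\phi(x)=bx$ with $b=j_0J_1(j_0)>0$. The function
$$\Phi(z,\alpha)=\int_0^\alpha\phi(z+e(\beta))\,d\beta-bz_2$$
is therefore $2\pi$-periodic in $\alpha$, and $\nabla_z\Phi(0,\alpha)=-b\,e(\alpha)^\perp$. Along the run, if $a$ is small,
$$\phi(\gamma)-\frac d{dt}\Phi(z,\alpha)=(1-\dot\alpha)\big(\phi(\gamma)-e(\alpha)^\perp\cdot\nabla_z\Phi\big)=|\dot z|\,\big(b+O(|z|)\big)\ge\frac b2|\dot z| .$$

Since $\phi$ integrates to zero against $\lambda*\sigma$, we have $|\int_0^T\phi(\gamma)\,dt|\le C\kappa T$. Integrate the last inequality over all runs. The bad periods and the boundary values of $\Phi$ contribute $O(\kappa T+1)$. So the curves $z$ have total length $O(\kappa T+1)$.

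Finally, consider a good period starting at $t_0$, on which $z$ travels a length $d$. Both $|z(t)-z(t_0)|$ and $|\alpha(t)-\alpha(t_0)-(t-t_0)|$ are at most $d$. The occupation measure of this period is thus within $4\pi d$ of $2\pi\,\delta_{z(t_0)}*\sigma$. Take $m=\frac{2\pi}T\sum\delta_{z(t_0)}$, summed over the good periods. ∎

**Lemma 7.** Let $k\ge V\ge1$. The measures $m*\sigma$, with $m$ as in Lemma 6, lie within $C\sqrt V/k$ of a union of at most $e^{Ck}$ affine spaces of dimension at most $Ck$.

*Proof.* Use a grid of mesh $h=V/k$. Along each curve, record the current square at the start and after each length $h$. There are at most $2k$ records. The first record of a curve has $O(h^{-2})$ possible values, and each later one has at most $9$. Since $V\log(1/h)\le k$, there are at most $e^{Ck}$ lists. Each list determines at most $18k$ squares covering the curves.

Fix a list. Let $P_j(x)$ be the center of the subsquare of side $2^{-j}h$ containing $x$. Then
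$$m*\sigma=((P_0)_\#m)*\sigma+\sum_{j\ge0}\int(\delta_{P_{j+1}(x)}-\delta_{P_j(x)})*\sigma\ dm(x).$$
The first term lies in a fixed space of dimension at most $18k$. The classical bound $|\hat\sigma(\xi)|\le C(1+|\xi|)^{-1/2}$ gives $\|(\delta_x-\delta_{x'})*\sigma\|_H\le C|x-x'|^{1/2}$. The $j$-th integrand takes $O(k4^j)$ values. Add $0$ to these values and apply Lemma 5 with $\rho=C\sqrt h$. ∎

**The targets.** Fix a smooth probability density $\lambda_0$ supported in $B_a$ and positive on $B_{a/2}$. Put $\psi=\Delta\zeta$. Let $z_1,\dots,z_K$ be the points of $2\varepsilon\mathbb Z^2\cap B_{a/4}$, so that $K\asymp\varepsilon^{-2}$. For a small constant $c_0$, set
$$u_i=c_0\,\psi\Big(\frac{\cdot-z_i}\varepsilon\Big)*\sigma,\qquad\mu_\omega=\lambda_0*\sigma+U(\omega).$$
Each $\mu_\omega$ has the form $\lambda*\sigma$ with $\lambda$ a probability on $B_a$. In particular it lies in $\mathcal D_R$.

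For $t\in\mathbb R^K$, put $f=\sum_it_i\zeta((\cdot-z_i)/\varepsilon)$. The supports are essentially disjoint, so $f$ and $\varepsilon^2\Delta f$ have $L^2$ norm $O(\varepsilon|t|)$. We have $U(t)=c_0(\varepsilon^2\Delta f)*\sigma$. Splitting the frequencies at $1/\varepsilon$ and using the decay of $\hat\sigma$ gives
$$\|U(t)\|_H\le C\varepsilon^{5/2}|t|\le C\varepsilon^{3/2}|t|/\sqrt K .$$

The function $u_i*\zeta_\varepsilon$ is supported within $2\varepsilon$ of the unit circle centered at $z_i$. These supports overlap $O(1/\varepsilon)$ times. At distance $1+\varepsilon s$ from $z_i$, the value of this function is
$$\frac{c_0\varepsilon}{2\pi}\big(q''(s)+o(1)\big),\qquad q(s)=\int(\zeta*\zeta)(s,y)\,dy .$$
Since $q''\not\equiv0$, its $L^1$ norm is at least $c\varepsilon^2$. By (7), $\mathbb E\|U(\omega)\|\ge c\varepsilon^{3/2}$. So Lemma 4 applies, with a fixed $A$ and $\eta\asymp K^{-3/4}$.

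**Proof of the lower bound in Theorem 1.** Let $V=C_0T^{2/5}$, with $C_0$ large enough to bound the parameter of Lemma 6 whenever $\kappa\le T^{-3/5}$. Put $k=DV^2$ with $D\ge1$. Choose $K\asymp k$, with constants independent of $D$, so that the spaces of Lemma 7 satisfy the bounds of Lemma 4.

Since $\sqrt V/k=D^{-1/4}k^{-3/4}$, a large constant $D$ makes the error in Lemma 7 smaller than $\eta/8$. By Lemma 4, some $\mu_\omega$ is then at distance at least $\eta/8\ge cT^{-3/5}$ from every $m*\sigma$.

Suppose that $\nu\in\mathcal M_T^1$ has $\kappa=\|\nu-\mu_\omega\|\le T^{-3/5}$. Lemma 6 gives $C(\kappa+1/T)\ge cT^{-3/5}$. Hence $E_T^1(\mu_\omega)\ge cT^{-3/5}$ for large $T$. ∎

### 5.3 Speed tolerance

**Lemma 8.** Let $v>0$, let $r_0\le T^{-1/3}$ be dyadic, and put $k=T/r_0$. There is a set $Z$ of at most $e^{Ck}$ measures such that every $\nu\in\mathcal M_T^v$ satisfies
$$\mathrm{dist}(\nu,Z)\le C\sqrt T/k+C/T+\nu(\mathbb R^2\setminus B_{R+1}).$$

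*Proof.* Cut the curve into $O(T)$ arcs of duration at most $v/10$, and discard those that miss $B_{R+1}$. On each remaining arc, one coordinate, say $x$, has $|\dot x|\ge v/2$. After further cuts, the arc is a graph $y(x)$ over a subinterval $I_*$ of some $[n,n+1]$, carrying the measure $w(x)\,dx$. The functions $y,y',y'',w,w'$ are bounded, and we extend $y$ and $w$ to $[n,n+1]$ with such bounds. Rounding the ends of each $I_*$ to a grid of mesh about $1/T$ changes $\nu$ by $O(1/T)$.

Let $I=[x_I,x_I+r]$ be dyadic. Round $(y,y',w)(x_I)$ to $r^2\mathbb Z\times r\mathbb Z\times r\mathbb Z$. Let $S_I$ be the corresponding line segment over $I\cap I_*$, with the rounded constant density. The rounded triple on $I$ leaves only $O(1)$ possibilities for the triple on either half of $I$, or on the next interval.

The *coarse data* consist of the axes, the intervals $I_*$ and all triples at scale $r_0$. They take at most $\exp(Ck+CT\log T)\le e^{Ck}$ values. Fix them. At scale $r=2^{-j}r_0$, the increments $S_{I'}+S_{I''}-S_I$, where $I',I''$ are the halves of $I$, then belong to a set of at most $kC^{j+1}$ measures.

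Each increment has $H$-norm $O(r^{3/2})$. Indeed, its vertical displacement sweeps an area $O(r^3)$, which is handled by Cauchy–Schwarz. Its density changes by $O(r)$ over a length $r$, which is handled by (2).

There are $O(T/r)$ increments at scale $r$. Their sum, divided by $T$, is thus a convex combination of $0$ and of fixed multiples of these measures, of norm $O(\sqrt r)$. The sums over all scales telescope to the rounded arcs. Lemma 5 with $\rho=C\sqrt{r_0}$ gives the error $C\sqrt{r_0/k}=C\sqrt T/k$. ∎

**The targets.** Let $r$ be small and dyadic. For each $b\in r^2\mathbb Z\cap[0,1]$ and $q\in r\mathbb Z\cap[0,1]$, take two copies of the segment $y=b+qx$, $0\le x\le1$. Close each copy by a connector in $B_5$. Fix a nonzero smooth function $\beta$, supported in $(0,\frac12)$, with $|\beta''|\le1$.

Attach a sign to each pair formed by a line and a dyadic interval $I$ of length $r$. There are $K\asymp r^{-4}$ signs. A sign selects one half of $I$. On that half, with left end $x_0$, displace the two copies vertically by $\pm r^2\beta((x-x_0)/r)$.

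Run at unit speed, all these closed curves lie in $\Gamma_1$. Their total length has order $r^{-3}$ and does not depend on the signs. Their normalized occupation measure therefore belongs to $\mathcal D_R$ and has the form $\mu_\omega=\bar\mu+U(\omega)$.

The $u_i$ are molecules of weight $O(r^3)$ in distinct boxes of the identity chart. Property 2 holds by the symmetry of the displacements. Property 3 holds because the linear terms in $\sqrt{1+y'^2}$ cancel and both choices have the same length. Lemma 3 gives
$$\|U(t)\|\le Cr^{9/2}|t|\le Cr^{5/2}|t|/\sqrt K .$$

Let $\varepsilon$ be a small fixed multiple of $r^2$. On a fixed fraction of its interval, the positive and negative branches of $u_i$ are more than $2\varepsilon$ apart. Hence $\|u_i*\zeta_\varepsilon\|_{L^1}\ge cr^4$. The supports overlap $O(1/r)$ times, so (7) gives $\mathbb E\|U(\omega)\|\ge cr^{5/2}$. Thus Lemma 4 applies, with a fixed $A$ and $\eta\asymp K^{-5/8}$.

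**Proof of the lower bound in Theorem 2.** Take $k\asymp DT^{4/3}$ in Lemma 8, and $K\asymp k$ large enough that $|Z|\le e^{\delta K}$. We have $\sqrt T/k\asymp D^{-3/8}k^{-5/8}$. For a large constant $D$ and then large $T$, the first two errors in Lemma 8 sum to less than $\eta/8$.

Lemma 4 provides $\omega$ with $\mathrm{dist}(\mu_\omega,Z)\ge\eta/4$. For every $\nu\in\mathcal M_T^v$ we have $\nu(\mathbb R^2\setminus B_{R+1})\le W_1(\nu,\mu_\omega)$. Hence
$$2W_1(\nu,\mu_\omega)\ge\eta/8\ge cT^{-5/6}.\qquad∎$$

## 6 Links with other models

### 6.1 The convex relaxation

*Proof of Corollary 1.* On a fixed disc, $W_p^p(\cdot,\mu)$ is Lipschitz for $W_1$, as one sees by gluing couplings. Applying the construction of Section 3 to a minimizer in $\mathcal D_{R'}$ gives the upper bound.

For the lower bound, take $\gamma\in\Gamma_1$ of length $T$, and an optimal coupling of $[\gamma]$ with $T\mu$. Consider the excursions of $\gamma$ outside $B_{4R}$.

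Delete the initial and final excursions, if any, and put their mass on the unit circle. This lowers the cost, since $R+1\le3R$.

Next, replace each interior excursion that leaves $B_{R'}$ by a connector, and put its remaining mass on the unit circle. For large $R'$ the connector is shorter than the excursion. An excursion of length $L$ cost at least
$$(3R)^p(L-1)+(R'-R-1)^p .$$
Its replacement costs at most $(R+1)^pL+C$, with $C$ independent of $R'$. So the cost decreases if $R'$ is large.

Close the remaining curve, if there is one, by one more connector, and normalize. This changes the normalized cost by $O(1/T)$. The result is a mixture of closed curves in $B_{R'}$, so it lies in $\mathcal D_{R'}$. This proves the lower bound.

Optimality for $p=1$ follows from Theorem 1. The last assertion follows from the two bounds and the compactness of $\mathcal D_{R'}$, together with Theorem 1. ∎

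### 6.2 Kinematic constraints

*Proof of Proposition 1. Upper bound.* Let $\mathcal H:[0,1]\to[-R,R]^2$ be Hilbert's curve, which is onto and $\frac12$-Hölder. Lift $\mu$ to $[0,1]$ and take quantiles. This gives a nondecreasing $q:[0,T]\to[0,1]$ such that $\mathcal H\circ q$ has occupation measure $T\mu$. Extend $q$ by a constant after $T$.

Put $h=T^{-1/3}$ and $t_0=0$. Let $t_{i+1}=t_i+2^jh$, where $j\ge0$ is the smallest integer with
$$2^jh\ge C_0\big(q(t_i+2^jh)-q(t_i)\big)^{1/4}.$$
Write $d_i=q(t_{i+1})-q(t_i)$. By minimality and monotonicity, $t_{i+1}-t_i\le h+2C_0d_i^{1/4}$.

For large $C_0$, a curve $\gamma\in\Gamma_0$ can move in a straight line from rest at $\mathcal H(q(t_i))$ to rest at $\mathcal H(q(t_{i+1}))$ during $[t_i,t_{i+1}]$. We need $n\le2T^{4/3}$ intervals, and $\sum d_i\le1$. Hölder's inequality gives
$$\int_0^T|\gamma-\mathcal H\circ q|\,dt\le C\sum_i\big(hd_i^{1/2}+d_i^{3/4}\big)\le C(h\sqrt n+n^{1/4})\le CT^{1/3}.$$

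*Lower bound.* Let $\mu$ be uniform on $h\mathbb Z^2\cap[0,1)^2$, where now $h=\theta T^{-2/3}$ for a small constant $\theta$. Given $\gamma\in\Gamma_0$, divide $[0,T]$ into equal windows of duration between $\sqrt h/2$ and $\sqrt h$. A window is *fast* if its initial speed exceeds $20\sqrt h$, and *slow* otherwise.

On a fast window, one coordinate is monotone, travels at least $6h$, and has a speed varying by a factor less than $2$. The mean distance to the grid on this window is therefore at least $ch$. If half of the windows are fast, then $W_1([\gamma]/T,\mu)\ge ch$.

On a slow window, the curve stays in a disc of radius $21h$. There are $O(\theta^{3/2}h^{-2})$ windows. For small $\theta$, the $h$-neighborhood of these discs thus has $\mu$-mass at most $1/4$. If half of the windows are slow, a mass of at least $1/4$ must travel a distance $h$.

In both cases $E_T^0(\mu)\ge cT^{-2/3}$. ∎
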